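\documentclass[nofootinbib,amsmath,amssymb,aps,pre]{revtex4-2}
\usepackage{bm}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\C}{\mathcal{C}}

\begin{document}

\title{Minimum time connections for the Brownian gyrator: a short proof of their structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the fastest connections between steady states of a Brownian gyrator with fixed, unequal bath temperatures, driven through a common stiffness $k$ and a coupling $u$ with $|u|\le k\le k_{\max}$. Patr\'on, Plata and Prados used Pontryagin's Maximum Principle to argue that these connections lie on the boundary of the control triangle, and are either bang-bang or singular and infinitely degenerate. We give a short proof that needs no conjugate momenta or switching functions, only one perturbation lemma and one identity. The classification requires a correction: besides the three vertices, the bang-bang class must admit the value $(k,u)=(k_{\max},0)$. We prove that this value cannot be omitted. The same identity shows that no protocol $(k(t),u(t))$ takes a coupled steady state to an uncoupled one in finite time. In the limit of infinite compression, we prove that three bangs connect all other pairs of steady states, although not always in the shortest time.
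\end{abstract}

\maketitle

\section{Introduction}

Shortcuts to adiabaticity were devised to take a quantum system to a prescribed state without waiting for a slow process to end~\cite{sta}. Their counterparts in statistical mechanics are known as swift state-to-state transformations~\cite{sst}. When the driving is bounded, it is natural to ask for the fastest transformation, or brachistochrone. The usual tool is Pontryagin's Maximum Principle (PMP)~\cite{pontryagin,liberzon}. It has led to bang-bang protocols, in which the controls jump between extreme values, for granular gases and for trapped Brownian particles~\cite{prados,thermal}.

The Brownian gyrator (BG) is a minimal setting in which to ask this question away from equilibrium. It consists of an overdamped particle in a planar harmonic trap, with each coordinate attached to its own thermal bath~\cite{filliger,dotsenko}. Finite-time connections between its non-equilibrium steady states (NESSs) were built by inverse engineering in Ref.~\cite{baldassarri}, and the shortest period of a work-producing cycle has been studied in Ref.~\cite{zhao}.

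The brachistochrone of the BG was analysed by Patr\'on, Plata and Prados~\cite{ppp}; see also Chapter 6 of Ref.~\cite{thesis}. Their controls are the stiffness $k$ and the coupling $u$, restricted to the triangle $|u|\le k\le k_{\max}$. Their main result has two parts. First, a brachistochrone has no Euler-Lagrange window, that is, it spends no time inside the triangle. Second, it either switches among the vertices, or belongs to an infinitely degenerate singular family that stays on one edge throughout. Their derivation introduces four conjugate momenta and three switching functions. It treats in turn the purely interior protocols, the junctions between interior windows and vertices, the uncoupled system, and the edges.

Here we replace that analysis by one lemma, which covers the interior and the three edges at once. The state consists of three moments, and moving the control parallel to an edge leaves one of them untouched. Unless the other two coincide, such moves steer them freely. The remaining moment then sets the connection time by itself, which forces the whole protocol onto that edge. The coincidences are settled by writing a combination of the moments as the integral of a square. The proof uses the implicit function theorem and the intermediate value theorem, and it takes no result from Ref.~\cite{ppp} as input.

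We recover the first part of the result as stated, for all measurable controls. The second part is not true as stated, because a brachistochrone may also rest at the midpoint $(k_{\max},0)$ of an edge. We prove the classification with this one value added, and we show by example that it is needed.

The model, its variables, the durations of the singular protocols and the description of instantaneous bangs come from Ref.~\cite{ppp}. The idea behind our lemma is classical: an optimal control must be a critical point of the end-point map~\cite{agrachev}, since a target reached with full rank remains reachable after small perturbations~\cite{sussmann}. Our contribution is to apply it to two moments at a time, which removes the case analysis.

Section~\ref{sec:model} recalls the model, and Sec.~\ref{sec:control} poses the control problem and states the results. Section~\ref{sec:bangs} deals with infinite compression, and Sec.~\ref{sec:summary} contains a discussion. The proof of the main theorem is given in Appendices~\ref{app:singular} and~\ref{app:interior}. Appendix~\ref{app:midpoint} contains the example, on which that proof does not depend.

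\section{Model}\label{sec:model}

The particle has friction coefficient $\gamma$ and moves in the potential $U=k(x^2+y^2)/2+uxy$. Its coordinates are in contact with baths at constant temperatures $T_x\neq T_y$. In terms of the normal modes $q_{1,2}=(x\pm y)/\sqrt2$, the second moments obey
\begin{subequations}
\begin{align}
\gamma\frac{d}{dt}\langle q_{1,2}^2\rangle&=-2(k\pm u)\langle q_{1,2}^2\rangle+k_B(T_x+T_y),\\
\gamma\frac{d}{dt}\langle q_1q_2\rangle&=-2k\langle q_1q_2\rangle+k_B(T_x-T_y).
\end{align}
\end{subequations}
Constant parameters with $|u|<k$ define a Gaussian steady state of zero mean. The distribution keeps this form under any driving, so these three moments determine it. We write NESS for all such steady states, including the uncoupled ones with $u=0$.

\section{The time-optimal problem. Main results}\label{sec:control}

\subsection{Scaled variables. Admissible protocols}

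We wish to connect the NESS with parameters $(k_i,u_i)$ to the NESS with parameters $(k_f,u_f)$, where $k_i,k_f<k_{\max}$. Set
\begin{equation}
z_{1,2}=\frac{k_i\langle q_{1,2}^2\rangle}{k_B(T_x+T_y)},\qquad z_3=\frac{k_i\langle q_1q_2\rangle}{k_B(T_x-T_y)},
\end{equation}
and measure $k,u$ in units of $k_i$ and time in units of $\gamma/k_i$. Then $k_i=1$ and
\begin{equation}\label{eq:dyn}
\dot z_n=1-2\omega_nz_n,\qquad \omega_1=k+u,\quad\omega_2=k-u,\quad\omega_3=k.
\end{equation}
The initial and target values are $z_{n,i}=1/(2\omega_{n,i})$ and $z_{n,f}=1/(2\omega_{n,f})$.

We abbreviate $K=k_{\max}$, which is finite except in Sec.~\ref{sec:bangs}. The control set $\C=\{|u|\le k\le K\}$ has vertices O, P, N, and we call M the midpoint of NP:
\begin{equation}
\mathrm O=(0,0),\qquad \mathrm P=(K,K),\qquad \mathrm N=(K,-K),\qquad \mathrm M=(K,0).
\end{equation}
Label the edges $e_1=\mathrm{ON}$, $e_2=\mathrm{OP}$, $e_3=\mathrm{NP}$. With this labelling, the linear function $\omega_m$ takes one of its two extreme values over $\C$ exactly on $e_m$, and the other exactly at the opposite vertex. The other two rates are not constant along $e_m$.

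A protocol is a measurable map $\bm\chi=(k,u):[0,t_f]\to\C$. Statements about its values are meant almost everywhere (a.e.). A brachistochrone is a protocol that makes the connection with the least possible $t_f$.

\subsection{Two properties of the dynamics}

Extend the protocol to negative times by its initial parameters $(1,u_i)$. The solution of Eq.~\eqref{eq:dyn} is then
\begin{equation}\label{eq:sol}
z_n(t)=\int_{-\infty}^t ds\;e^{-2\int_s^t\omega_n}>0.
\end{equation}
The first property is monotonicity: $z_n(t)$ depends on $\omega_n$ only, and it decreases strictly if $\omega_n$ is raised on a subset of $[0,t]$ of positive measure.

The second property follows from $2\omega_3=\omega_1+\omega_2$:
\begin{equation}\label{eq:square}
z_1(t)+z_2(t)-2z_3(t)=\int_{-\infty}^t ds\,\Big(e^{-\int_s^t\omega_1}-e^{-\int_s^t\omega_2}\Big)^2 .
\end{equation}
The right-hand side vanishes only if $\int_s^tu=0$ for all $s\le t$. Hence
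\begin{equation}\label{eq:past}
z_1(t)+z_2(t)\le2z_3(t)\quad\Longrightarrow\quad u_i=0\ \text{ and }\ u=0\text{ on }[0,t].
\end{equation}

\subsection{Main results}

\begin{theorem}\label{thm}
Consider the connection between two NESSs posed above, with finite $k_{\max}$.
\begin{enumerate}
\item[(a)] Every brachistochrone lies on the boundary of $\C$.
\item[(b)] Every brachistochrone belongs to at least one of the following classes.
\begin{enumerate}
\item[(i)] It takes only the values $\mathrm O$, $\mathrm P$, $\mathrm N$, $\mathrm M$.
\item[(ii)] It stays on a single edge during the whole of $[0,t_f]$, and that edge carries a continuum of brachistochrones with the same end states.
\end{enumerate}
\item[(c)] Every protocol that makes the connection while staying on a single edge is a brachistochrone. On $\mathrm{ON}$, $\mathrm{OP}$ and $\mathrm{NP}$, respectively, its duration is
\begin{equation}\label{eq:times}
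z_{1,f}-z_{1,i},\qquad z_{2,f}-z_{2,i},\qquad \frac1{2K}\ln\frac{k_f(K-1)}{K-k_f}.
\end{equation}
\item[(d)] If $u_i\neq0$ and $u_f=0$, no protocol makes the connection in finite time. This remains true for arbitrary integrable $k(t)$ and $u(t)$, not restricted to $\C$.
\end{enumerate}
\end{theorem}

Part (a) excludes both the pure and the mixed Euler-Lagrange protocols of Ref.~\cite{ppp}. Classes (i) and (ii) correspond to its bang-bang and singular protocols, here defined by the values of the control. The value M is missed in Appendix B of that paper. There, the relation $u(\psi_1+\psi_2)=0$ for the conjugate momenta is obtained on the edge NP, and the solution $u\equiv0$ is set aside. It does occur in optimal protocols.

\begin{proposition}\label{prop:M}
Fix $1<k_{\max}<\infty$, $k_f=k_i=1$ and $u_i\ne0$. For every sufficiently small $u_f\neq0$, brachistochrones exist. Each of them is piecewise constant and spends a positive time at both $\mathrm M$ and $\mathrm O$. In particular, none is confined to the vertices or to a single edge.
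\end{proposition}

\section{Building connections with three bangs}\label{sec:bangs}

The main results of Ref.~\cite{ppp} also include the statement that three bangs suffice to connect NESSs when $k_{\max}\to\infty$. It is supported there by maps of the reachable targets for two values of $u_i$. We now prove it for every initial state.

In this limit, a bang at P or N of duration $-(\ln\xi)/(2K)$ becomes instantaneous. With $\bm z=(z_1,z_2,z_3)$ and $\bm 1=(1,1,1)$, the three bangs act as
\begin{equation}
\mathrm P:\ \bm z\mapsto(\xi^2z_1,z_2,\xi z_3),\qquad
\mathrm N:\ \bm z\mapsto(z_1,\xi^2z_2,\xi z_3),\qquad
\mathrm O:\ \bm z\mapsto\bm z+\tau\bm 1,
\end{equation}
where $0<\xi\le1$ and $\tau\ge0$. A stay at M has the same effect as the pair PN with equal factors, so it is not a separate operation in the limit.

\begin{proposition}\label{prop:three}
In the limit $k_{\max}\to\infty$, at most three bangs connect any two NESSs with $u_f\ne0$ or $u_i=0$.
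\end{proposition}

\begin{proof}
The bangs P and N preserve $\Delta(\bm z)=z_1z_2/z_3^2-1$. The pair PN takes a positive vector $\bm a$ to a positive vector $\bm b$ whenever
\begin{equation}\label{eq:PN}
\Delta(\bm a)=\Delta(\bm b),\qquad \mu\equiv\min(a_1-b_1,\,a_2-b_2)\ge0,
\end{equation}
and one of the two bangs is superfluous if $\mu=0$. Take $\bm a=\bm z_i+\tau\bm 1$ and $\bm b=\bm z_f-\sigma\bm 1$, with $\tau\geq 0$ and $0\le\sigma\le1/(4k_f)$; both are positive. If Eq.~\eqref{eq:PN} holds, the sequence OPNO makes the connection. It has at most three bangs if one of $\tau,\sigma,\mu$ vanishes.

For the NESS $\bm z$ with parameters $(k,u)$, direct substitution gives
\begin{equation}
\Delta(\bm z+s\bm 1)=\frac{u^2}{k^2-u^2}\left[1-\Big(\frac{2ks}{1+2ks}\Big)^2\right].
\end{equation}
If $u_i=0$, put $\sigma=1/(4k_f)$, so that $\Delta(\bm a)=\Delta(\bm b)=0$ for all $\tau$. The least $\tau\ge0$ with $\mu\ge0$ has $\tau=0$ or $\mu=0$.

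If $u_i,u_f\ne0$, let $\delta_0=\min\{\Delta(\bm z_i),\Delta(\bm z_f)\}$. The equations $\Delta(\bm a)=\Delta(\bm b)=\delta$ determine $\tau$ and $\sigma$ as continuous functions of $\delta\in(0,\delta_0]$. As $\delta\to0$ we have $\tau\to\infty$, and so $\mu>0$. Either $\mu$ vanishes for some $\delta$, or it is still positive at $\delta_0$, where $\tau=0$ or $\sigma=0$.
\end{proof}

Whether additional bangs can save time is left open in Ref.~\cite{ppp}, where the duration of the three-bang protocols is found to grow as $u_f^{-2}$ when $u_f\to0$ with $u_i\ne0$. A fourth bang removes this divergence. Let
\begin{equation}
r=\sqrt{1-u^2/k^2},\qquad t_{\rm R}=\max(z_{1,f},z_{2,f})=\frac{1}{2(k_f-|u_f|)},\qquad \epsilon=t_{\rm R}\,\frac{1-r_f}{1-r_i}.
\end{equation}
For fixed $k_f$ and small $u_f\ne0$, we have $0<\epsilon<\min(z_{1,i},z_{2,i},t_{\rm R})$. The pair PN then takes $\bm z_i$ to $(\epsilon,\epsilon,r_i\epsilon)$. A bang at O of duration $t_{\rm R}-\epsilon$ leads to $(t_{\rm R},t_{\rm R},r_ft_{\rm R})$, and one last bang at P or N reaches the target. The total time is less than $t_{\rm R}$, which stays bounded as $u_f\to0$.

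\section{Summary and discussion}\label{sec:summary}

The structure of the brachistochrones of the BG follows from two facts. Moves parallel to an edge steer two moments independently unless they coincide, and all three moments coincide only if the coupling has always been zero. The first fact gives the singular protocols and their degeneracy. Together with the second, it excludes the interior of the control set.

The midpoint M appears because the coincidence $z_1=z_2$ can persist while the trap is as stiff as possible. Stays at such intermediate control values are familiar in time-optimal control, for instance in dissipative qubits~\cite{weiss}. Theorem~\ref{thm}(d) also answers a question raised in Ref.~\cite{ppp}: within the family of potentials considered here, allowing repulsive traps does not make it possible to remove the coupling in finite time.

We have not bounded the number of switchings for general end states, nor computed the minimum time for every target. The four-bang protocol of Sec.~\ref{sec:bangs} shows that the times obtained from three bangs are, in general, only upper bounds on it.

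\appendix

\section{A lemma on singular protocols}\label{app:singular}

\begin{lemma}\label{lem}
Let $\bm\chi$ be a brachistochrone, let $\{j,l,m\}=\{1,2,3\}$, and let $\bm d\neq\bm0$ be parallel to $e_m$. Suppose that, for some $\eta>0$,
\begin{equation}\label{eq:hyp}
z_j(t)\ne z_l(t)\quad\text{and}\quad\bm\chi(t)\pm\eta\bm d\in\C
\end{equation}
for all $t$ in a set $S$ of positive measure. Then $\bm\chi$ is of class (ii), with edge $e_m$.
\end{lemma}

\begin{proof}
\emph{Steering $z_j$ and $z_l$.} Linearising $d(\ln z_n)/dt=1/z_n-2\omega_n$ around $\bm\chi$ gives
\begin{equation}\label{eq:response}
\delta\ln z_n(t_f)=-2\int_0^{t_f}dt\,G_n(t)\,\delta\omega_n(t),\qquad G_n(t)=\exp\Big(-\int_t^{t_f}\frac{ds}{z_n(s)}\Big).
\end{equation}
The derivative of $\ln(G_j/G_l)$ is $1/z_j-1/z_l$, which does not vanish on $S$. Hence $G_j$ and $G_l$ are linearly independent in $L^2(S)$, and their Gram matrix $\Gamma$ is invertible.

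For $\bm\alpha\in\mathbb R^2$, put $h_{\bm\alpha}=\alpha_1G_j+\alpha_2G_l$ on $S$ and $h_{\bm\alpha}=0$ elsewhere. The protocol $\bm\chi+h_{\bm\alpha}\bm d$ lies in $\C$ for small $\bm\alpha$. The Jacobian of its final values $(\ln z_j,\ln z_l)$ at $\bm\alpha=\bm0$ is the invertible matrix
\begin{equation}
-2\,\mathrm{diag}\big(\omega_j(\bm d),\omega_l(\bm d)\big)\,\Gamma .
\end{equation}
On the other hand, $z_m$ does not depend on $\bm\alpha$, because $\omega_m(\bm d)=0$.

\emph{Confinement to the edge.} Let $\mathrm V_+$ and $\mathrm V_-$ be points of $\C$ at which $\omega_m$ is largest and smallest. By convexity,
\begin{equation}\label{eq:family}
(1-|\lambda|)(\bm\chi+h_{\bm\alpha}\bm d)+|\lambda|\,\mathrm V_{\mathrm{sgn}\,\lambda}
\end{equation}
is a protocol for small $\bm\alpha$ and $\lambda$. By Eq.~\eqref{eq:sol}, its moments at time $t$ and their $\bm\alpha$-derivatives are continuous in $(\bm\alpha,\lambda,t)$. The implicit function theorem therefore provides $\varepsilon>0$ with the following property. Whenever $|\lambda|\le\varepsilon$ and $t_f-\varepsilon\le t\le t_f$, some small $\bm\alpha$ puts $z_j(t)$ and $z_l(t)$ at their target values.

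Suppose that $\bm\chi$ does not stay on $e_m$. It does not stay at the opposite vertex either, by Eq.~\eqref{eq:hyp}. Thus $\lambda=\varepsilon$ raises $\omega_m$ and $\lambda=-\varepsilon$ lowers it, each on a set of positive measure. By monotonicity, the two resulting values of $z_m(t_f)$ lie strictly on opposite sides of $z_{m,f}$. The same is true at some $t\in(t_f-\varepsilon,t_f)$, so an intermediate $\lambda$ gives $z_m(t)=z_{m,f}$. Now choose $\bm\alpha$ as above, which does not alter $z_m$. The target is reached at time $t<t_f$, a contradiction.

\emph{Degeneracy.} Take a bounded function $g$, supported on $S$, that is not a.e.\ equal to any $h_{\bm\alpha}$. For each small $\beta$, the implicit function theorem gives $\bm\alpha(\beta)$ such that $\bm\chi+(h_{\bm\alpha(\beta)}+\beta g)\bm d$ reaches the target at time $t_f$. These brachistochrones lie on $e_m$ and are pairwise distinct.
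\end{proof}

\section{Exclusion of Euler-Lagrange windows. Proof of Theorem~\ref{thm}}\label{app:interior}

\emph{Parts (a) and (b).} Let $\bm\chi$ be a brachistochrone. If Lemma~\ref{lem} applies for some $m$, we are done. Otherwise, taking $\eta=1,1/2,1/3,\dots$ shows that, for each $\{j,l,m\}=\{1,2,3\}$,
\begin{equation}\label{eq:coincide}
z_j=z_l\ \text{ at a.e.\ time at which $\bm\chi$ is in the interior of $\C$ or in the open edge $e_m$.}
\end{equation}
An absolutely continuous function has zero derivative a.e.\ on its zero set. At almost all these times we thus have $\dot z_j=\dot z_l$ as well, whence $\omega_j=\omega_l$ and $u=0$. The only point of an open edge with $u=0$ is M, so it remains to exclude the interior.

Suppose that $\bm\chi$ spends a positive time there. By Eq.~\eqref{eq:coincide}, there is an instant $t_0$ at which $z_1=z_2=z_3$ and by which $\bm\chi$ has already spent a positive time in the interior. By Eq.~\eqref{eq:past}, $u_i=0$. The three moments therefore also coincide under the constant protocols O and M; call them $z^{\rm O}$ and $z^{\rm M}$. Monotonicity gives
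\begin{equation}
z^{\rm M}(t_0)<z_3(t_0)<z^{\rm O}(t_0).
\end{equation}
Since $z^{\rm M}(0)=z^{\rm O}(0)$, one of these two protocols passes through the state $\bm z(t_0)$ before time $t_0$. Following it up to that state, and continuing with the rest of $\bm\chi$, shortens the connection. This is a contradiction.

\emph{Part (c).} Every protocol satisfies $\dot z_1\le1$, $\dot z_2\le1$ and $\dot z_3\ge1-2Kz_3$, with equality on $e_1$, $e_2$ and $e_3$, respectively. On integration, each expression in Eq.~\eqref{eq:times} is a lower bound on $t_f$, and a connection along the corresponding edge attains it.

\emph{Part (d).} A target with $u_f=0$ has $z_1=z_2=z_3$, so Eq.~\eqref{eq:past} forces $u_i=0$. The derivation of Eq.~\eqref{eq:past} did not use the control set. \qed

\medskip
The theorem also holds if only piecewise continuous protocols are allowed to compete. In that case $S$ can be shrunk to an interval around a continuity point of $\bm\chi$, and $g$ can be taken continuous on it. All the protocols built above are then piecewise continuous.

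\section{Brachistochrones that rest at the midpoint}\label{app:midpoint}

We prove Proposition~\ref{prop:M}. Throughout, $k_f=1$, $u_i\ne0$ and $0<|u_f|\le1/2$. Thus $z_{3,i}=z_{3,f}=1/2$ and $z_{1,f},z_{2,f}\le1$.

\subsection{Two operations at fixed stiffness}

Both operations keep $k(t)$, and hence $z_3(t)$, unchanged. A \emph{nudge} replaces $u$ by $u+\varepsilon(k-u)$ with small $\varepsilon>0$. It strictly lowers $z_1(t_f)$ unless $u\equiv k$. A symmetric nudge lowers $z_2(t_f)$.

To define \emph{flattening}, put $\kappa(t)=2\int_t^{t_f}k$ and $\rho(t)=2\int_t^{t_f}u$, so that
\begin{equation}
z_{1,2}(t_f)=z_{1,2}(0)\,e^{-\kappa(0)\mp\rho(0)}+\int_0^{t_f}dt\,e^{-\kappa\mp\rho}.
\end{equation}
The constraint $|u|\le k$ gives $\rho_-\le\rho\le\rho_+$, where
\begin{equation}
\rho_+=\min\{\kappa,\ \rho(0)+\kappa(0)-\kappa\},\qquad \rho_-=\max\{-\kappa,\ \rho(0)-\kappa(0)+\kappa\}.
\end{equation}
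For real $c$, let $\rho_c(t)$ be the point of $[\rho_-(t),\rho_+(t)]$ nearest to $c$. It has the same end values as $\rho$, and as a function of $\kappa$ it has successive slopes $\pm1$, $0$, $\pm1$. It therefore defines a \emph{three-stage} protocol: first on ON or OP, then with $u=0$, and finally on ON or OP. Some stages may be empty.

As $c$ increases, $\rho_c$ moves continuously from $\rho_-$ to $\rho_+$. We can thus choose $c$ so that replacing $\rho$ by $\rho_c$ leaves $z_1(t_f)$ unchanged. Now
\begin{equation}
e^cz_1(t_f)+e^{-c}z_2(t_f)=\text{const}+2\int_0^{t_f}dt\,e^{-\kappa}\cosh(\rho-c),
\end{equation}
and $|\rho_c-c|<|\rho-c|$ wherever $\rho_c\ne\rho$. Hence flattening strictly lowers $z_2(t_f)$, unless the protocol already has the three-stage form.

\subsection{A relaxed problem}

Call a protocol a \emph{relaxed connection} if it ends with $z_1\le z_{1,f}$, $z_2\le z_{2,f}$ and $z_3=1/2$.

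Relaxed connections exist. Starting from the target itself, take the constant protocol $(1,u_f)$ for a unit time, flatten it and nudge it. The result ends with $z_1<z_{1,f}$ and $z_2<z_{2,f}$, and it still does so when started near the target. Precede it by a long stay at $(1,u_f)$, which brings $\bm z_i$ near the target. Since $k\equiv1$, we have $z_3=1/2$ throughout.

A shortest relaxed connection exists by the usual compactness argument~\cite{filippov}. Indeed, the primitives of protocols of bounded duration are uniformly Lipschitz. Their uniform limits are primitives of protocols because $\C$ is compact and convex, and Eq.~\eqref{eq:sol} passes to the limit.

The shortest duration tends to infinity as $u_f\to0$. Otherwise the same argument would give a protocol ending with $z_1,z_2\le1/2=z_3$, contrary to Eq.~\eqref{eq:past}. From now on, $u_f$ is so small that this duration exceeds $1+e^{4K}$.

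A shortest relaxed connection ends exactly at the target. Suppose, say, that $z_2(t_f)<z_{2,f}$. We cannot have $u\equiv k$, since then $\dot z_2=1$ and $t_f\le1$. A nudge therefore makes both inequalities strict. Because $z_3$ returns to its initial value, neither $k\equiv0$ nor $k\equiv K$ holds. As in Lemma~\ref{lem}, the family \eqref{eq:family} with $m=3$ and $\bm\alpha=\bm0$ then attains $z_3=1/2$ slightly earlier, while the strict inequalities persist. This contradicts minimality.

It follows that the shortest relaxed connections are precisely the brachistochrones. Each has the three-stage form, for otherwise flattening would produce a shortest relaxed connection that misses the target.

\subsection{The midpoint is used}

Suppose that $k=0$ throughout the middle stage of a brachistochrone. It then consists of two stages, each on ON or OP, and during each of them $z_1$ or $z_2$ grows at unit rate. The second stage lasts at most $1$, because $z_{1,f},z_{2,f}\le1$. Since $\dot z_n\ge-4Kz_n$, both moments are at most $e^{4K}$ when it begins, so the first stage lasts at most $e^{4K}$. This contradicts $t_f>1+e^{4K}$.

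Thus $u=0<k$ for a positive time, and by Theorem~\ref{thm}(a) the control is then at M. The protocol cannot stay on NP, where $z_3$ would decrease strictly. It is therefore of class (i) and not of class (ii), and it also spends a positive time at O.

\subsection{The switchings are finite in number}

In each stage, the control takes only the value O and one other value V. By symmetry we may assume that V is P or M. If $\mathrm V=\mathrm P$, then $\dot z_2=1$. If $\mathrm V=\mathrm M$, then $z_1=z_2$ throughout the stage, by Eq.~\eqref{eq:coincide} and $u=0$. In both cases, when the control is varied along the segment OV within the stage, the pair $(z_1,z_3)$ determines the state at its end.

The function $(z_1-z_3)\exp(2\int_0^t\omega_1)$ has derivative $-2uz_3\exp(2\int_0^t\omega_1)\le0$. The stage thus splits into at most three intervals, on which $z_1-z_3$ is positive, zero and negative. On the second we have $u=0$, and M is excluded by Eq.~\eqref{eq:past}, so the control is O. On each of the others, $G_1/G_3$ is strictly monotone.

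Suppose that one of the latter intervals contains three successive sets $S_1,S_2,S_3$ of positive measure with controls O, V, O or V, O, V. On $S_p$, move the control towards the other value by a fraction $\alpha_p$. By Eq.~\eqref{eq:response}, the Jacobian of $(z_1,z_3)$ at the end of the stage has columns $\bm v_1,-\bm v_2,\bm v_3$, up to an invertible diagonal factor, where $\bm v_p=\int_{S_p}dt\,(G_1,G_3)$. The slopes of the $\bm v_p$ are strictly ordered. Hence the Jacobian has rank two, and its kernel is spanned by a vector with positive entries.

The implicit function theorem now gives small positive $\alpha_1,\alpha_2,\alpha_3$ that leave the state at the end of the stage unchanged. The resulting brachistochrone takes values strictly between O and V, although we have shown that all brachistochrones for this target are of class (i). Each interval therefore contains at most one switching. \qed

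\end{document}
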